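# Backtracking with the Best Static Variable Order on Random Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Li computed the average size of the backtracking tree on Model GB when the order of the variables is independent of the instance. With $n$ variables, $rn$ constraints of arity $k$ and $r$ large, its logarithm is of order $nr^{-1/(k-1)}$. In this paper we ask how small the tree can be made by a static order chosen after seeing the instance. We assume that each constraint forbids $q$ tuples, where $1\le q<d$ and $d$ is the domain size, and we exclude the case $k=2$, $q=d-1$. The ratio $r$ is a large constant and $n\to\infty$. It is proved that, with high probability, the best order gives $\exp(nr^{-\gamma+o_r(1)})$ nodes, where $\gamma>1/(k-1)$ is a computable rational number. For random $k$-SAT with $k\ge3$ we also find the correction term: the logarithm of the optimal number of nodes is
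$$n\,r^{-1/(k-2)}\,e^{\Theta(\sqrt{\ln r})}.$$
The same estimates hold for the size of a smallest unsatisfiable subinstance. Thus on random $k$-SAT the best static order attains the same power of $r$ as unit propagation, but is still exponentially slower.

## 1. Introduction

An instance of the *constraint satisfaction problem* (CSP) has $n$ variables, each with $d\ge2$ values, and a list of constraints. A constraint of arity $k$ names $k$ distinct variables and forbids some of their tuples of values. A *solution* is an assignment that uses no forbidden tuple. Xu and Li [16] introduced the following random instance $F$, for $k\ge2$.

**Model GB**

Step 1. *Draw $\lfloor rn\rfloor$ ordered $k$-tuples of distinct variables, uniformly and independently.*

Step 2. *On each of them, independently, forbid a uniformly random set of $q=pd^k$ tuples of values.*

As in [16], we assume $1\le q<d$. Random $k$-SAT is the case $d=2$, $q=1$. We give the backtracking algorithm of [16] one extra input.

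*Algorithm: Backtracking with a static order*

*Input: An instance $F$ and an order $\pi$ of its variables*

*Output: Every solution of $F$*

*1. Begin at the empty assignment.*

*2. If the current assignment violates a constraint, return.*

*3. If it is complete, print it and return.*

*4. For each value of the next variable in $\pi$, extend the assignment and recurse from step 2.*

Let $F[U]$ be the instance on a set $U$ of variables formed by the constraints inside $U$, and let $Z(U)$ be its number of solutions. If $U_i$ consists of the first $i$ variables of $\pi$, the search tree has $1+d\sum_{i<n}Z(U_i)$ nodes. Let $T_{\min}$ be the minimum of this number over all orders, and let $\mu$ be the least number of constraints in an unsatisfiable subinstance. The variables of such a subinstance can be placed first. Hence for every $s<n$,
$$\min_{|U|=s}Z(U)\le T_{\min}\le d^{k\mu+1}.\tag{1}$$

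For an order that ignores the instance, Xu and Li, continuing work of Purdom [14], found the average number of nodes up to a factor $1+o(1)$. Its exponential rate is $\max_{0\le x\le1}\{x\ln d+r\ln(1-px^k)\}$, which is $\Theta(r^{-1/(k-1)})$ for large $r$. The bound $\mu=O(nr^{-1/(k-1)})$ follows in the same way, by taking an arbitrary set of that many variables. We know of no better upper bounds on the order of $\ln T_{\min}$ or $\mu$.

Static orders have been compared experimentally [7]. Recently, Wu and Xu [15] showed that for certain random formulas of logarithmic clause width every static order needs $2^{n-o(n)}$ nodes. At fixed width, more is known about dynamic orders, in which the next variable depends on the branch. Beame, Karp, Pitassi and Saks [4] proved that backtracking with unit propagation refutes random $k$-SAT, for $k\ge3$ and large constant $r$, in $\exp(O(nr^{-1/(k-2)}))$ nodes with high probability. Ben-Sasson and Galesi [5] showed that this power of $r$ is optimal for tree-like resolution. The standard lower bound on $\mu$ for $k$-SAT is $\Omega(nr^{-1/(k-2)})$. It comes from the sparsity of small subformulas [4], [6] and Tarsi's lemma [1], which says that a minimally unsatisfiable formula has more clauses than variables.

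This paper determines the power of $r$ in $\ln T_{\min}$ and $\mu$ for all $q<d$, except when $k=2$ and $q=d-1$. For $k$-SAT it also shows that the bound from Tarsi's lemma is too small by exactly a factor $e^{\Theta(\sqrt{\ln r})}$. Section 2 analyzes the small subinstances of $F$. Section 3 gives lower bounds on the number of nodes on one level of the search tree. Section 4 contains the main results, and the appendix proves a satisfiability criterion needed for $k$-SAT.

Throughout, "w.h.p." means with probability tending to 1 as $n\to\infty$ with $r$ fixed. Constants depend only on $k,d,q$ unless a subscript indicates otherwise.

## 2. Probabilistic analysis of small subinstances

We shall use auxiliary instances whose constraints have arity between 1 and $k$ and forbid at most $q$ tuples. The words *tree*, *forest*, *degree*, *distance* and *girth* refer to the bipartite incidence graph of variables and constraints. For a set $A$ of constraints, $V(A)$ is the set of their variables. The *density* of an instance is the maximum of $|A|/|V(A)|$ over nonempty $A$.

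A *$c$-weighting* puts nonnegative weights on the edges, with total at least 1 at each constraint and at most $c$ at each variable. By the fractional form of Hall's theorem, one exists exactly when the density is at most $c$. Its support can be taken to be a forest, as in the rounding method of [11]: add and subtract alternately around a cycle until an edge has weight zero.

For $c>1/(k-1)$ put $\beta(c)=k-1-1/c$.

**Lemma 1.** *There is a constant $K\ge1$ such that for fixed $r\ge1$ and $c>1/(k-1)$ the following hold w.h.p.*

*(a) Every set $A$ of $m$ constraints, $1\le m\le n$, with $s=|V(A)|$ satisfies*
$$\sum_v\ln\big((\deg_Av)!\big)+\big((k-1)m-s\big)\ln\frac nm\le m\ln(Kr)+\ln\ln n.\tag{2}$$

*(b) Every set $A$ of at most $m_c=n(eKr)^{-1/\beta(c)}$ constraints satisfies $|A|\le c|V(A)|$.*

*Proof.* Fix $m$ and a composition $(\delta_1,\dots,\delta_s)$ of $km$. For large $n$, the expected number of sets $A$ with this degree sequence is at most
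$$\Big(\frac{ern}m\Big)^m\binom ns\frac{(km)!}{\prod\delta_i!}\Big(\frac2{n^k}\Big)^m\le\frac{(2e^2k^kr)^m}{\prod\delta_i!}\Big(\frac mn\Big)^{(k-1)m-s},$$
where we used $\binom ns\le(n/m)^se^m$. If (2) fails, this is at most $(2e^2k^k/K)^m/\ln n$. There are fewer than $2^{km}$ compositions, so $K=2^{k+2}e^2k^k$ gives (a).

If $s<m/c$, then (2) gives $m\,[\beta(c)\ln(n/m)-\ln(Kr)]\le\ln\ln n$. For $m\le m_c$ the bracket is at least 1, so $m\le\ln\ln n$. The bracket is then of order $\ln n$, a contradiction. ∎

The next lemma produces small unsatisfiable subinstances. We attach many copies of an unsatisfiable tree to a small set $X$ of variables, so that every assignment to $X$ activates some copy. This is a random version of Tutte's device for constructing graphs of large chromatic number [8].

**Lemma 2.** *There is a constant $K_1$ with the following property. Let $\mathcal T$ be a fixed unsatisfiable tree instance with $m$ constraints and density at most $c$, where $\beta(c)>0$. Suppose that $x=(K_1^m/r)^{1/\beta(c)}\le1/3$. Then w.h.p. $F$ has an unsatisfiable subinstance with at most $K_1^mxn$ constraints, and one is found in time polynomial in $n$.*

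*Proof.* Enlarge the forbidden set $R_C$ of each constraint $C$ of $\mathcal T$ to exactly $q$ tuples, and write $|C|$ for its arity. Fix a set $X$ of $\lceil xn\rceil$ variables. For each $C$ reserve its own class of $\lfloor\lfloor rn\rfloor/m\rfloor$ positions in the list of constraints of $F$.

A *copy* of $\mathcal T$ consists of an injection of its variables into the complement of $X$, together with one constraint from the class of each $C$, such that:

- the first $|C|$ variables of this constraint are the images of those of $C$;
- its other variables lie in $X$;
- its forbidden set is $R_C\times\{z\}$ for some tuple $z$.

For a nonempty set $A$ of constraints of $\mathcal T$, let $E(A)$ be the expected number of copies of $A$. Suppose $A$ is connected, with $j$ constraints and $i$ variables. Then $\sum_{C\in A}|C|=i+j-1$ and $j/c\le i\le kj$. With $Q=\binom{d^k}q$, and up to a factor $1+o(1)$,
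$$E(A)\ge\Big(\frac n2\Big)^i\prod_{C\in A}\frac{rn}{mQ}\,\frac{x^{k-|C|}}{n^{|C|}}=xn\,2^{-i}\Big(\frac r{mQ}\Big)^jx^{(k-1)j-i}\ge xnB^j,$$
where $B=K_1^m/(2^kmQ)$. We take $K_1$ so large that $B\ge m2^{m+4}d^{km}\ln d$ for all $m$. For disconnected $A$, the expectation is asymptotically the product over the components. Hence $E_0=\min_AE(A)\ge(1-o(1))Bxn$.

Let $\nu$ be the largest number of copies with no constraint in common. We estimate it by the usual sampling argument [3]. Put $E=E(\mathcal T)$. The expected number of ordered pairs of copies sharing exactly the constraints that correspond to $A$ is at most $E^2/E(A)$. Keep each copy with probability $E_0/(2^mE)$, and then delete one member of each overlapping pair. This gives $\mathbb E\nu\ge E_0/2^{m+1}$.

Changing one constraint changes $\nu$ by at most 1. By Azuma's inequality, $\nu\ge Bxn/2^{m+2}$ w.h.p. A greedy search finds at least $\nu/m$ disjoint copies, and we keep $M=\lceil2d^{km}|X|\ln d\rceil$ of them.

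The greedy choices can be made without using the values of the tuples $z$, which therefore remain independent and uniform. If an assignment to $X$ agrees with all the tuples $z$ of a copy, it reduces that copy to $\mathcal T$ and cannot be extended. This has probability at least $d^{-km}$ for each copy, independently. So the union of the $M$ copies is satisfiable with probability at most
$$d^{|X|}\exp(-Md^{-km})\le d^{-|X|}.$$
It has $mM\le K_1^mxn$ constraints. ∎

## 3. The number of nodes on a level of the search tree

Lemma 2 leads us to look for the sparsest unsatisfiable trees. For $0\le a\le q$ we define *$a$-trees* recursively. They are finite rooted trees in which variables and constraints alternate.

- The root is a variable with at most $d$ child constraints.
- Each of these has $j$ children, for some $0\le j\le k-1$. They are the roots of an $a_1$-tree, ..., an $a_j$-tree, where all $a_i\ge1$ and $a_1\cdots a_j\le q$. The *strength* of the constraint is $\lfloor q/(a_1\cdots a_j)\rfloor$.
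- The strengths of the child constraints of the root sum to at least $d-a$.

Define
$$\rho=\inf\{m/s:\ \text{some 0-tree has } m\text{ constraints and }s\text{ variables}\}.\tag{3}$$

Every $a$-tree has a childless constraint, and hanging a 1-tree below it does not change its strength. By repeating this operation, starting from any 0-tree, we obtain
$$m\ge\rho s\quad\text{for every 1-tree with }m\text{ constraints and }s\text{ variables}.\tag{4}$$

**Lemma 3.** *The number $\rho$ is rational and computable from $k,d,q$. For every $j\ge1$ there is an unsatisfiable tree instance with $O(j)$ constraints and density at most $\rho+O(1/j)$. Moreover,*
$$(d-1)/q\le\rho\le\lceil(d-1)/q\rceil,$$
*and $\rho=(d-1)/q$ whenever $q$ divides $d-1$ or $d$.*

*Proof.* An $a$-tree can be given relations under which at most $a$ values of the root extend to solutions. Indeed, suppose the children of a constraint are confined to sets $S_i$ of sizes $a_i$. Let the constraint forbid $P\times S_1\times\dots\times S_j$, where $|P|$ is its strength, and choose the sets $P$ to cover $d-a$ values. In particular, every 0-tree can be made unsatisfiable.

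Next we turn a 0-tree with $m=cs$ into one of density at most $c$ with at most $dm$ constraints. Let the *cost* of a vertex be the number of constraints minus $c$ times the number of variables in the subtree rooted there. While some non-root variable has positive cost, delete its subtree. No strength decreases, and at the end every variable has cost at most 0. If some constraint now has cost at most 0, take a lowest one and replace the whole tree by $d$ copies of its subtree below a new root.

In the resulting 0-tree, let each variable $v$ put weight $\max\{\mathrm{cost}(C),0\}$ on each child $C$ and weight $-\mathrm{cost}(v)$ on its parent. Summing over children, we have $\mathrm{cost}(v)=\sum_C\mathrm{cost}(C)-c$ and $\mathrm{cost}(C)=1+\sum_u\mathrm{cost}(u)$. So this is a $c$-weighting.

The 0-trees are the derivation trees of a finite context-free grammar. By Parikh's theorem [13], their pairs $(m,s)$ form a computable finite union of sets $\mathbf b+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_t$. Hence $\rho$ is the ratio of one of the vectors $\mathbf b$ or $\mathbf p_i$. The tree corresponding to $\mathbf b$ or to $\mathbf b+j\mathbf p_i$ has $O(j)$ constraints and ratio $\rho+O(1/j)$. This proves the first two assertions.

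An instance of density at most $(d-1)/q$ is satisfiable, by the non-Boolean form of Tarsi's argument [10]. Hall's theorem assigns each forbidden tuple to one of its variables, at most $d-1$ to each, and each variable takes a value that avoids its tuples. Thus $\rho\ge(d-1)/q$. The upper bound is (4) for a single variable with $\lceil(d-1)/q\rceil$ childless constraints.

Finally, suppose $q\mid d$. Start from a root with $d/q$ childless constraints. Repeatedly replace a childless constraint by $q$ constraints of strength 1, each having as its child a $q$-tree made of one variable and $d/q-1$ childless constraints. Each replacement adds $d-1$ constraints and $q$ variables, so $\rho\le(d-1)/q$. ∎

In general $\rho$ can exceed the value given by Hall's theorem. For $d=5$, $q=3$ there is a 1-tree with three constraints and two variables. With $c=3/2$, induction shows that $a$-trees have cost at least $0$ for $a\le1$ and at least $-1/2$ for $a=2,3$. So $\rho=3/2>4/3$.

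Although $\rho$ is defined by trees, it governs all instances.

**Lemma 4.** *An instance with $s$ variables and density at most $c<\rho$ has at least $2^{(1-c/\rho)s}$ solutions.*

*Proof.* Take a $c$-weighting supported on a forest. Restrict each constraint to its neighbours in the forest, and let it forbid the projections of its forbidden tuples. This creates no new solutions and keeps the density at most $c$. So we may assume that the instance is a forest.

Root a component at a variable. Let $a(u)$ be the number of values of $u$ that extend to a solution of the subtree rooted at $u$. Suppose that $a(u)\le q$ and that $a(u')\ge1$ for every variable $u'$ below $u$. We claim that $u$ is the root of a subinstance that is an $a(u)$-tree.

A child constraint with children $u_i$ excludes a value of $u$ only by forbidding it together with all $\prod a(u_i)$ available combinations. So it excludes at most $\lfloor q/\prod a(u_i)\rfloor$ values. Keep one constraint for each excluded value. The children of the kept constraints have $a(u_i)\le q$, and the claim follows by induction.

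If the forest were unsatisfiable, a lowest $u$ with $a(u)=0$ would give a 0-tree, contrary to $c<\rho$. It now suffices to show that every satisfiable forest instance with $s$ variables and $m$ constraints has at least $2^{s-m/\rho}$ solutions. We use induction on $s$, the case $s=0$ being trivial. Choose a variable $v$.

**Case 1.** If $v$ takes two different values in solutions, substitute each of them and apply induction.

**Case 2.** Otherwise root its component at $v$, so that $a(v)=1$. The claim and (4) give a nonempty set $A$ with $|A|\ge\rho|V(A)|$. Substitute for $V(A)$ its values in some solution. This removes the constraints of $A$, so $s-m/\rho$ does not decrease, and induction applies. ∎

In the rest of this section $F$ is random $k$-SAT with $k\ge3$. Here $\rho=1$, and we have to go beyond the sizes at which $F[U]$ has density at most 1. The degree term in (2) makes this possible. For a constant $b\ge1$ put
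$$L=\frac{\ln r}{k-2},\quad\ell=\lceil b\sqrt L\rceil,\quad N=8k(\ell+1),\quad D=\lceil e^{2L/N}\rceil,\quad\lambda=\frac L{4kN}.\tag{5}$$
Call a CNF formula *$(\ell,\Delta,\varepsilon)$-sparse* if its clauses have between 3 and $k$ literals on distinct variables, its girth is at least $\ell^2$, its variables have degree at most $\Delta$, and $|V(A)|\ge(1-\varepsilon)|A|$ for every set $A$ of clauses.

**Lemma 5.** *Let $r$ be sufficiently large in terms of $k$ and $b$. Then w.h.p., for every set $U$ of $\lfloor ne^{-L+\lambda}/3\rfloor$ variables, there is an $(\ell,(N+1)(N+2D),1/N)$-sparse formula with at least $|U|/(N+1)$ variables and at most $Z(U)$ solutions.*

*Proof.* Call a cycle *short* if its length is less than $(N+1)\ell^2$. The expected number of short cycles is $O_r(1)$, so w.h.p. there are at most $\ln n$. A connected set of clauses containing two cycles has $(k-1)m-s\ge1$, which (2) excludes for bounded $m$. Hence clauses on different short cycles share no variable.

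Delete one occurrence from each short cycle, and call the result $F^-$. We claim that every set $A$ of $m\le ne^{-L+\lambda}$ clauses satisfies
$$\sum_{v\in V^-(A)}\big(N+2\min\{\deg^-_Av,\,D\}\big)\ge(N+2k-1)m,\tag{6}$$
where the superscripts refer to $F^-$. Let $s=|V(A)|$ in $F$.

**Case 1.** Suppose $s\ge1.9m$. If $A$ contains $j$ shortened clauses, then $|V^-(A)|\ge\max\{s-j,2j\}\ge2s/3\ge1.2m$. This gives (6), since $N\ge10k$.

**Case 2.** Suppose $s<1.9m$. Then $m=\Omega_r(n)$, by Lemma 1(b) with $c=1/1.9$. Put $W=\sum_v\max\{\deg_Av-D,0\}$. Using $\ln(n/m)\ge L-\lambda$ and $\lambda\ge1+\ln K$ in (2), we get
$$W\ln D+(m-s)(L-\lambda)\le(k-1)\lambda m.$$
Multiplication by $N/(L-\lambda)$ yields $2W+N(m-s)\le m/2$. The left side of (6) is therefore at least
$$Ns+2(km-W)-(N+2)\ln n\ge(N+2k-\tfrac12)m-(N+2)\ln n,$$
and (6) follows.

Inequality (6) implies $s\ge(1-1/N)m$. So $F[U]$ has at most $2|U|$ clauses, and (6) applies to every set of them.

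Give each variable of $U$ a supply of $N$ *coins* and $2D$ *tickets*. Along each of its occurrences in $F^-$ it may send any number of coins and at most two tickets. Every clause of $F[U]$ is to receive $N+2k-1$ items. Inequality (6) is the cut condition for this flow problem, so there is an integral solution.

Delete the occurrences along which nothing is sent. This creates no new solutions, and the degrees are now at most $N+2D$. Every clause receives at least $N-1$ coins. A clause with at most two literals receives at least $N+2k-5\ge N+1$ coins, so no clause has fewer than two literals.

A connected component of the 2-clauses, with $j$ clauses and $i\le j+1$ variables, has $(N+1)j\le Ni$. It is therefore a tree with $j\le N$. Express all its variables as one variable or its negation, so that the two literals of each 2-clause are complementary, and remove these clauses.

The merged variable sends at most $N(j+1)-(N+1)j\le N$ coins to the remaining clauses. Counting coins gives $N|V(A)|\ge(N-1)|A|$ in the new formula. A cycle of length less than $\ell^2$ in it, including a repeated variable in a clause, would lift to a short cycle of $F^-$. The bounds on the degrees, the variables and the solutions follow from the construction. ∎

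To count solutions we need Lemma 7 in the appendix. It gives constants $\kappa>0$ and $\ell_0$, depending only on $k$, such that every $(\ell,e^{\kappa\ell},1/(2\ell))$-sparse formula with $\ell\ge\ell_0$ is satisfiable. We may assume $e^{\kappa\ell_0}\ge2$.

**Lemma 6.** *Let $\ell\ge\ell_0$ and $N=8k(\ell+1)$. An $(\ell,\frac12e^{\kappa\ell},1/N)$-sparse formula $G$ with $s$ variables has $2^{\Omega(s/\ell^2)}$ solutions, provided $s$ is sufficiently large in terms of $k$ and $\ell$.*

*Proof.* If at least half of the variables occur in no clause, we are done. Otherwise we discard such variables. Let $G$ have $m$ clauses, so that $m\le(1+2/N)s$, and put $w=2\ell+2$.

For each variable $v$ that occurs with both signs, let $n_v^+\ge n_v^-\ge1$ be the numbers of occurrences of its two literals. Make $n_v^+-n_v^-$ *tokens* bearing the more frequent literal. As long as possible, choose $w$ unused tokens $a_1,\dots,a_w$ whose variables are at pairwise distance at least $\ell^2$ in the current formula, and add the chain
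$$(a_1\vee a_2\vee z_1)(\bar z_1\vee a_3\vee z_2)\cdots(\bar z_{2\ell-1}\vee a_{w-1}\vee a_w)$$
with new variables $z_i$.

The girth remains at least $\ell^2$, and the old degrees at most double. Since the degrees are bounded, only $O_\ell(1)$ tokens are left unused. Any $j$ clauses of a chain contain at least $(1-1/(2\ell))j$ of its new variables. So the enlarged formula is satisfiable by Lemma 7.

We obtain a solution of $G$ in which each chosen group has a true token. We may also make all pure literals of $G$ true. For a variable with both signs,
$$n_v^-+\frac{n_v^+-n_v^-}w\ge1+\frac{\deg v-2}w,$$
and the right side is at most $\deg v$ for a pure variable. Hence this solution has at least $s+(3m-2s)/w-O_\ell(1)$ true occurrences in $G$. If $m_2$ clauses have two or more true literals, it has at most $m+(k-1)m_2$ true occurrences.

Let $f$ be the number of variables that are not the only true literal of any clause. Then $f\ge s-m+m_2$, and since $N=4kw$,
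$$(k-1)f\ge\Big(k-\frac3w\Big)(s-m)+\frac sw-O_\ell(1)\ge\frac s{2w}-O_\ell(1).$$
In each of the $m_2\le2s$ clauses, join the variables of two true literals by an edge. By Turán's theorem, the $f$ variables contain an independent set of size at least $f^2/(f+4s)=\Omega(s/\ell^2)$. Its values can be changed arbitrarily without falsifying a clause. ∎

## 4. Main results

By Lemma 3, $(k-1)\rho>1$ unless $k=2$ and $q=d-1$. Outside that case we define
$$\gamma=\frac1{\beta(\rho)}=\frac{\rho}{(k-1)\rho-1}>\frac1{k-1}.$$
When $q$ divides $d-1$ or $d$, this becomes
$$\gamma=\frac{d-1}{(k-1)(d-1)-q}.$$

**Theorem 1.** *Let $k\ge2$, $1\le q<d$ and $(k,q)\ne(2,d-1)$. There are constants $c_1,c_2>0$ such that, for every sufficiently large fixed $r$, w.h.p. both $\ln T_{\min}$ and $\mu$ lie between*
$$\frac{c_1\,nr^{-\gamma}}{\ln r}\qquad\text{and}\qquad nr^{-\gamma}e^{c_2\sqrt{\ln r}}.$$
*For each such $r$, an order and a subinstance attaining the upper bounds can be found w.h.p. in time polynomial in $n$.*

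*Proof.* By (1) it suffices to bound $\mu$ from above and $\min_{|U|=s}Z(U)$ from below for one value of $s$.

Apply Lemma 3 with $j=\lceil\sqrt{\ln r}\rceil$. This gives a tree with $m=O(j)$ constraints and density at most some $c\ge\rho$ with $1/\beta(c)=\gamma-O(1/j)$. In Lemma 2 we then have
$$K_1^mx\le r^{-\gamma}\exp\big(O(j+j^{-1}\ln r)\big)=r^{-\gamma}e^{O(\sqrt{\ln r})}.$$
In particular $x\le1/3$ for large $r$. This proves the upper bounds and the last assertion.

For the lower bounds take $c=\rho-1/\ln r$. Then $1/\beta(c)=\gamma+O(1/\ln r)$, so $m_c=\Theta(nr^{-\gamma})$. Let $U$ be any set of $s=\lfloor(m_c-1)/c\rfloor$ variables. By Lemma 1(b), $F[U]$ cannot contain $\lfloor cs\rfloor+1\le m_c$ constraints. Applying Lemma 1(b) again, its density is at most $c$. Lemma 4 gives $\log_2Z(U)\ge s/(\rho\ln r)$. ∎

Theorem 1 shows that the choice of a static order changes the power of $r$ in the exponent. For binary constraints with $d=3$ and $q=1$, it replaces $r^{-1}$ by $r^{-2+o(1)}$. For 3-SAT it replaces $r^{-1/2}$ by $r^{-1+o(1)}$. The next theorem shows that the factor $e^{c_2\sqrt{\ln r}}$ cannot be removed.

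**Theorem 2.** *For random $k$-SAT with $k\ge3$ there are constants $c_2,c_3>0$ such that, for every sufficiently large fixed $r$, w.h.p. both $\ln T_{\min}$ and $\mu$ lie between*
$$nr^{-1/(k-2)}e^{c_3\sqrt{\ln r}}\qquad\text{and}\qquad nr^{-1/(k-2)}e^{c_2\sqrt{\ln r}}.$$

*Proof.* The upper bound is Theorem 1 with $\rho=1$. For the lower bound take $b=\max\{1,\kappa^{-1/2}\}$ in (5). Then $2L/N\le\kappa\ell/(4k)$, so for large $r$ we have $\ell\ge\ell_0$ and
$$(N+1)(N+2D)\le\tfrac12e^{\kappa\ell}.$$
By Lemmas 5 and 6, w.h.p. every set $U$ of $\lfloor ne^{-L+\lambda}/3\rfloor$ variables satisfies
$$\ln Z(U)=\Omega\big(ne^{-L+\lambda}/\ell^3\big).$$
Here $e^{-L}=r^{-1/(k-2)}$, and both $\lambda$ and $\ell$ are $\Theta(\sqrt{\ln r})$. The result follows from (1). ∎

Unit propagation can be carried out by a dynamic order: branch on the variable of a unit clause, and one child fails at once. By [4], a simple dynamic order therefore needs only $\exp(O(nr^{-1/(k-2)}))$ nodes. Theorem 2 shows that for large $r$ every static order is exponentially worse, and that the ratio of the two exponents is unbounded as $r$ grows.

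## 5. Conclusions and future work

We have found the power of $r$ that governs both the best static order and the smallest unsatisfiable subinstance of Model GB with $q<d$, apart from the case $k=2$, $q=d-1$. It is determined by the sparsest unsatisfiable trees. For $k$-SAT the correction $e^{\Theta(\sqrt{\ln r})}$ reflects a balance between two effects: longer trees are sparser, but exponentially many more copies of them are needed.

We have not determined the constant in this correction, or its order for other values of $d$ and $q$. It would also be of interest to let $r$ grow with $n$, where short cycles can no longer be removed as in Lemma 5.

## References

[1] R. Aharoni and N. Linial, Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas, *J. Combin. Theory Ser. A* 43 (1986).

[2] N. Alon, A. Kostochka, B. Reiniger, D. B. West and X. Zhu, Coloring, sparseness, and girth, arXiv:1412.8002.

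[3] N. Alon and J. Spencer, *The Probabilistic Method*, Wiley.

[4] P. Beame, R. Karp, T. Pitassi and M. Saks, The efficiency of resolution and Davis–Putnam procedures, *SIAM J. Comput.* 31 (2002).

[5] E. Ben-Sasson and N. Galesi, Space complexity of random formulae in resolution, *Random Structures Algorithms* 23 (2003).

[6] V. Chvátal and E. Szemerédi, Many hard examples for resolution, *J. ACM* 35 (1988).

[7] R. Dechter and I. Meiri, Experimental evaluation of preprocessing algorithms for constraint satisfaction problems, *Artificial Intelligence* 68 (1994).

[8] B. Descartes, Solution to advanced problem 4526, *Amer. Math. Monthly* 61 (1954).

[9] P. Erdős and L. Lovász, Problems and results on 3-chromatic hypergraphs and some related questions, in *Infinite and Finite Sets*, North-Holland, 1975.

[10] O. Kullmann, Constraint satisfaction problems in clausal form, arXiv:1103.3693.

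[11] J. K. Lenstra, D. B. Shmoys and É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, *Math. Programming* 46 (1990).

[12] M. Molloy and B. Reed, *Graph Colouring and the Probabilistic Method*, Springer, 2002.

[13] R. Parikh, On context-free languages, *J. ACM* 13 (1966).

[14] P. W. Purdom, Backtracking and random constraint satisfaction, *Ann. Math. Artif. Intell.* 20 (1997).

[15] J. Wu and K. Xu, A phase transition from subexponential to near-exhaustive time in SAT, arXiv:2612.38461.

[16] K. Xu and W. Li, An average analysis of backtracking on random constraint satisfaction problems, arXiv:cs/0005011.

## Appendix

The following lemma extends Tarsi's lemma slightly past density 1, under bounds on both girth and degree. In the related setting of list colouring, large girth alone gives no such extension [2].

We use the asymmetric Lovász local lemma [9], [12] in this form. Suppose each of finitely many events is determined by a specified set of independent random choices. Suppose also that, for every event, the events sharing a choice with it (itself included) have probabilities summing to at most $1/4$. Then with positive probability none of them occurs.

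**Lemma 7.** *For every $k\ge3$ there are $\kappa>0$ and $\ell_0$ such that, for every integer $\ell\ge\ell_0$, every $(\ell,e^{\kappa\ell},1/(2\ell))$-sparse formula is satisfiable.*

*Proof.* We first split the formula into matched clauses and large trees, each short of one variable. We then use a random assignment to satisfy one clause of a tree from outside. This may take a variable away from another clause, and a branching process shows that the loss can be passed on indefinitely. Put $h=217$ and $J=4^{h+1}$.

**Step 1: Blocks.** By Section 2, the incidence graph has a spanning forest $\Phi$ in which any $j$ clauses have at least $(1-1/(2\ell))j$ neighbours. For $j<2\ell$ this means at least $j$ neighbours. Root each component at a variable.

A *fragment* is a subtree of $\Phi$ in which every variable has degree 2. It has one more clause than variables. It is *pending at $v$* if it has fewer than $\ell$ clauses, $v$ is the parent of its top clause, and its clauses have no other $\Phi$-neighbour outside it. Two disjoint fragments cannot be pending at the same variable, since their $j<2\ell$ clauses would have only $j-1$ neighbours.

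Process the clauses $C$ from the leaves upward.

- If some child of $C$ has no pending fragment, match $C$ to that child. In the fragments pending at the other children, match each clause to its parent.
- Otherwise join $C$, its children (if any) and their pending fragments into one fragment, which has at most $k\ell$ clauses. If it has at least $\ell$ clauses, set it aside as a *block*. If not, it is pending at the parent of $C$.

In a fragment left pending at a root, match each clause to its parent.

A variable of a block is *even* if it has the same sign in its two clauses of the block. A block with at least $J$ even variables is *soft*. In any other block, deleting the even variables leaves a fragment with at least $\ell/J$ clauses. Replace the block by this fragment, call it *hard*, and match each remaining clause to its neighbour in the direction of the fragment.

The blocks are now disjoint, and all other clauses are matched to distinct variables outside the blocks. The *hosts* of a variable are its matched clause or its two clauses in its block. A variable may have no host.

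**Step 2: Safe literals.** Fix a cyclic order of the literals in each clause, and number the hosts of each variable. Make the following uniform and independent choices: a bit $\tau(v)$ and a *mode* in $\{0,1,2\}$ for each variable $v$, and an even variable, called the *anchor*, in each soft block.

Define an assignment $\sigma$ as follows. If $v$ has mode $i\ge1$ and has an $i$-th host $C$, then the literal of $v$ in $C$ is true under $\sigma$ exactly when the next literal of $C$ is false under $\tau$. Otherwise $\sigma(v)=\tau(v)$. (With independent values, the branching process below would be only critical.)

For a literal $a$, consider the hosts of its variable that contain $\bar a$.

- If there are none, $a$ is *free*.
- If there is one, call it $C_a$.
- If there are two, the variable is even in a soft block. If it is the anchor, $a$ is *banned*. Otherwise let $C_a$ be the host on the side away from the anchor.

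When $C_a$ is defined, the *successors* of $a$ are the two literals that follow $\bar a$ in $C_a$. A *walk* is a sequence of literals, each a successor of the one before. It is *true* if $\sigma$ makes all of them true. A literal is *safe* if it begins a true walk that is infinite or ends at a free literal.

We claim that the formula is satisfiable if every hard block has a clause containing a safe literal. Choose one such clause in each hard block. Set all safe literals true, which is consistent because they agree with $\sigma$. To each clause $C$ without a safe literal assign a variable:

- its matched variable, if $C$ is outside the blocks;
- its neighbour toward the chosen clause, in a hard block;
- its neighbour toward the anchor, in a soft block.

Only an anchor can be assigned twice, and it has the same sign in both clauses. Let $a$ be the literal of the assigned variable in $C$. Then $\bar a$ is either banned or has its successors in $C$. In both cases $\bar a$ is not safe, so we may set $a$ true. This proves the claim.

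**Step 3: A branching process.** Call a literal *fresh* if its variable has mode 0 and $\tau$ makes it true. A fresh literal $a_0$ *succeeds* if a true walk of length less than $h$ leads from it to a free literal. Its *offspring* are the fresh literals at the ends of true walks of length $h$ from it. Let $Y(a_0)=2^h$ if $a_0$ succeeds, and otherwise let $Y(a_0)$ be the number of offspring. We show that
$$0\le Y(a_0)\le2^h,\qquad\mathbb E[\,Y(a_0)\mid a_0\text{ fresh}\,]\ge3/2.\tag{7}$$

A *possible walk* is defined like a walk, except that any host containing $\bar a$ may serve as $C_a$. It has at most four continuations at each step. It never backtracks in the incidence graph, since it enters a variable from a clause containing $a$ and leaves through one containing $\bar a$. Everything considered below lies within distance $O(\ell)$ of its starting point, and hence in a tree.

Fewer than $4^h$ literals lie on possible walks of length less than $h$ from $a_0$. Each is banned with probability at most $1/J$, so with probability at least $3/4$ none is banned. Fix such anchors. It suffices to show that the conditional mean of $Y(a_0)$ is at least 2.

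Fix the modes and a walk $a_0,\dots,a_j$. For $i\ge1$, the truth of $a_i$ prescribes one bit of $\tau$. Either the prescription is that one of $a_{i-1},a_i,a_{i+1}$ is true under $\tau$, or it concerns a variable off the walk that no other $a_{i'}$ uses. The prescriptions are therefore consistent with each other and with the freshness of $a_0$. So the walk is true with probability at least $2^{-j}$.

If some walk of length $j<h$ ends at a free literal, the mean is at least $2^{h-j}\ge2$. Otherwise there are $2^h$ walks of length $h$. For such a walk, let $\eta$ count the odd $i\le h-2$ for which

- $a_{i+1}$ is the first successor of $a_i$,
- the mode of the variable of $a_i$ selects $C_{a_i}$, and
- the variable of $a_{i+1}$ has mode 0.

For these $i$, the literals $a_i$ and $a_{i+1}$ prescribe the same bit. Thus the walk is true and ends at a fresh literal with probability at least $\frac13 2^{-h}\,\mathbb E2^{\eta}$. There are 108 values of $i$. Averaged over walks and modes, each is counted with probability $1/18$. Since $2^\eta\ge1+\eta$, the mean number of offspring is at least $7/3$. This proves (7).

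We now form generations by repeatedly taking offspring. The process may start from a single fresh literal. It may also start from a hard block $B$. In that case generation 0 consists of the fresh literals that occur in clauses of $B$ and whose variables are not in $B$. If $B$ has $j$ clauses, there are at least $3j-2(j-1)\ge\ell/J$ candidates. They lie on distinct variables, and each is fresh with probability $1/6$, independently.

Root the surrounding tree at the starting variable or block, and count levels by variables. Generation $j$ lies on distinct variables at level $jh$. Given that $a$ is fresh, its success and offspring depend only on the bits and modes from 1 to $h$ levels below $a$, and on certain anchors.

An anchor is consulted at a literal only when both hosts contain its negation. Then neither host is the parent of the variable, so the variable is the top vertex of its soft block. Hence each anchor can be consulted at only one variable of the rooted tree. It follows that distinct members of the generations use disjoint sets of choices, and reproduce independently given the past.

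Suppose a generation has $y$ members. By (7) and Hoeffding's inequality, conditionally on the past,
$$\Pr\big(\text{none succeeds and the next generation has fewer than }\tfrac54y\text{ members}\big)\le e^{-\theta y},\tag{8}$$
where $\theta=4^{-h}/8$.

Put $R=\lceil\sqrt\ell\rceil$. Call a fresh literal *strong* if, in the process started from it, some member of generations $0,\dots,R-1$ succeeds or generation $R$ has at least $(5/4)^R$ members. By (8), a fresh literal is strong with probability at least
$$p_0=\prod_{j\ge0}\big(1-e^{-\theta(5/4)^j}\big)>0.$$

**Step 4: The local lemma.** Put $y_j=(5/4)^j\ell/(12J)$, and take $\ell\ge12J$. The bad events are the following.

- $E_{B,0}$, for a hard block $B$: generation 0 has fewer than $y_0$ members.
- $E_{B,j}$, for $1\le j\le R$: generation $j-1$ has at least $y_{j-1}$ members, none of them succeeds, and generation $j$ has fewer than $y_j$ members.
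- $E^*_B$: generation $R$ has at least $(5/4)^R$ members, and none is strong.
- $E^*_a$, for a literal $a$: it is fresh, generation $R$ of its process has at least $(5/4)^R$ members, and none is strong.

By the Chernoff bound, (8) and the independence established in Step 3, there is an absolute constant $\theta'>0$ such that
$$\Pr(E_{B,j})\le\exp\big(-\theta'\ell(5/4)^j\big),\qquad\Pr(E^*)\le\exp\big(-p_0(5/4)^R\big).$$

The event $E_{B,j}$ is determined by the choices attached to possible walks of length at most $hj$ from the literals of $B$. These are the modes and bits of their variables, the bits these variables may copy, and the anchors of their blocks. For the events $E^*$ the length is at most $2hR$. So each event depends on $e^{O(\sqrt\ell)}$ choices.

Conversely, for large $\ell$ each variable shares a clause with at most $ke^{\kappa\ell}\le e^{2\kappa\ell}$ variables. A given choice therefore affects at most $O(\ell)e^{2\kappa\ell(hj+2)}$ events $E_{B,j}$ and at most $O(\ell)e^{2\kappa\ell(2hR+2)}$ events $E^*$.

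Choose $\kappa>0$ so that $2\kappa(hj+2)\le\frac12\theta'(5/4)^j$ for all $j\ge0$. The sum in the local lemma is then at most
$$e^{O(\sqrt\ell)}\Big(\sum_{j\ge0}e^{-\theta'\ell(5/4)^j/2}+\exp\big(O(\ell^{3/2})-p_0(5/4)^{\sqrt\ell}\big)\Big),$$
which is less than $1/4$ for large $\ell$. Hence there are choices for which no bad event occurs.

For these choices, from some literal in each hard block a true walk leads to a free literal or to a strong literal. From each strong literal, a true walk leads to a free literal, or a true walk of positive length leads to another strong literal. Joining these walks shows that every hard block has a clause containing a safe literal. By Step 2 the formula is satisfiable. ∎
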